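# Undecidable Convergence of Gradient Tracking with One-Sided Momentum and Local Step Lengths over Time-Invariant Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far one can sharpen the convergence condition of Gao and Mo for gradient tracking with local step lengths and a one-sided momentum term. The costs are the scalar quadratics $(x-d_i)^2/2$, the graph is complete, and the weights are rational and constant in time. The step lengths lie in $[1/2,2)$, and the momentum parameter is any fixed rational number in $(0,1)$. We prove that no algorithm can decide, from the weights and step lengths, whether the method converges for all data $d_i$ and all initial points. The number of agents is part of the input. On convergent instances, the number of iterations needed for accuracy $1/100$ has no computable bound in terms of the input size. Every instance that we construct converges linearly once the momentum term is deleted.

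**Keywords:** Distributed optimization · Gradient tracking · One-sided momentum · Local step length · Undecidability

## 1 Introduction

In distributed optimization, $n$ agents minimize the average of their private costs by exchanging information over a graph. On directed graphs, the AB/Push-Pull method [2,3] converges linearly for smooth strongly convex costs and small step lengths. It mixes estimates with a row-stochastic matrix and tracks gradients with a column-stochastic matrix. Local step lengths and heavy-ball momentum were treated in [4]. Gao and Mo [1] proposed a different momentum term, $\beta[Ax_k-x_k]_-$, which acts on only one sign of the disagreement. They state a sufficient parameter range for linear convergence, and remark that they cannot give its boundary explicitly.

For methods with linear mixing, exact answers are often available. With quadratic costs, convergence is an eigenvalue question. On undirected graphs, Tian, Chai and Xu [5] recently found the exact worst-case rates of two gradient tracking methods. One may therefore hope for an exact convergence criterion for the method of [1], at least with quadratic costs.

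Such criteria do not exist for some broad classes of nonlinear systems. The closest result is that of Blondel, Bournez, Koiran and Tsitsiklis [7], who used Hooper's theorem [6] to show that global stability of saturated linear systems is undecidable. There are related results for neural network controllers [8] and homogeneous polynomial vector fields [9]. Chazelle [10] simulated Turing machines by averaging systems whose graph depends discontinuously on the state. These constructions are free to choose signed coefficients or switching rules. The method of [1] has a constant graph, positive stochastic weights and a unique equilibrium. Its error dynamics has no saturation and no constant term, and its nonlinearity may have an arbitrarily small coefficient.

We show that its convergence is nevertheless undecidable, even for computing an average (Theorem 1). Consequently, the condition of [1] can be extended to an infinite hierarchy of tests that detects every convergent instance, but not to a decidable criterion. The iteration count has no computable bound (Theorem 2). To our knowledge, this is the first undecidability result for the convergence of a time-invariant gradient tracking method.

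The reduction from machine mortality follows [7], and the tape encoding follows [11]. A homogenizing coordinate and paired agents for signed coefficients appear in [10]. The new part is a network in which the method generates its own clock and computes exactly, although every agent disturbs every other.

Throughout, $\mathbf 1$ is the all-ones vector and $\|\cdot\|$ is the maximum norm or its induced matrix norm. We write $y_+=\max(y,0)$, and $\operatorname{sat}_r(y)=y_+-(y-r)_+$ for $r>0$. Scalar functions act on vectors entrywise.

## 2 Graph Model and Problem Description

The algorithm of [1] is

$$x_{k+1}=Ax_k-D_\alpha s_k+\beta[Ax_k-x_k]_-,\qquad s_{k+1}=B\big(s_k+\nabla f(x_{k+1})-\nabla f(x_k)\big).\tag{1}$$

Here $D_\alpha=\operatorname{diag}(\alpha_i)$, the vector $\nabla f$ stacks the local gradients, $x_0$ is arbitrary and $s_0=\nabla f(x_0)$.

**Assumption 1.** The graph is complete, with self-loops. The matrix $A$ is row-stochastic and $B$ is column-stochastic. Their entries and the $\alpha_i$ are positive rational numbers.

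**Assumption 2.** The costs are $f_i(x)=(x-d_i)^2/2$ on $\mathbb R$. The minimizer $x^*$ is thus the average of the $d_i$.

**Assumption 3.** The parameter $\beta$ is a fixed rational number, and either

- (I) $[y]_-=\min(y,0)$ and $\beta>0$, or
- (II) $[y]_-=\max(-y,0)$ and $0<\beta<1$.

**Remark 1.** The symbol $[\cdot]_-$ is not defined in [1], so we treat both usual meanings. Assumptions 1 and 2 are special cases of the assumptions in [1].

An *instance* is a triple $(A,B,\alpha)$. It is *convergent* if $x_k\to x^*\mathbf 1$ for all $d,x_0\in\mathbb R^n$. By (1), this also forces $s_k\to0$.

The error state $z=(x-x^*\mathbf 1,s)$ stays in the subspace $\mathbf 1^Ts=\mathbf 1^T(x-x^*\mathbf 1)$. Every point of this subspace is an initial state: choose any $x^*$ and put $d=x_0-s_0$. On the subspace, (1) is the iteration of a Lipschitz, positively homogeneous, piecewise linear map $F$ that does not depend on $d$. We recall some standard facts about such maps.

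**Lemma 1.** For a Lipschitz, positively homogeneous map $F$ of a finite-dimensional space, the following are equivalent.

- (a) Every orbit tends to $0$.
- (b) There are $K$ and $\rho<1$ with $\|F^kz\|\le K\rho^k\|z\|$ for all $k,z$.
- (c) For some $k\geq1$, $\|F^kz\|\le\|z\|/2$ for all $z$.
- (d) The only bounded orbit $(z_k)_{k\le0}$ is zero.

If they hold, every sequence with $z_{k+1}-Fz_k\to0$ tends to $0$.

*Proof.* Assume (a). By compactness of the unit sphere, there is $k_0$ such that the norm of every point is halved at some time between $1$ and $k_0$. Iterating, and using the Lipschitz bound between these times, gives (b). Clearly (b) implies (c) and (d), and (c) implies (a).

Suppose that an orbit does not tend to $0$. Then there are $k_j\to\infty$ for which $\max_{i\le k_j}\|z_i\|/\|z_{k_j}\|$ stays bounded (take record times if the orbit is unbounded). A diagonal limit of $z_{k_j+k}/\|z_{k_j}\|$ violates (d).

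For the last claim, (c) gives $\|z_{j+k}\|\le\|z_j\|/2+o(1)$ as $j\to\infty$. ∎

## 3 Network Design

### 3.1 A Normal Form

Put $\kappa=\beta/(1+\beta)$ in case (I) and $\kappa=\beta$ in case (II). Let $\theta=1-\kappa$ and $\varphi(y)=\max(y,\theta y)$. Then

$$x+\varphi(m-x)=m+\kappa(x-m)_+=\max(m,\ \theta m+\kappa x).\tag{2}$$

This expression is $\kappa$-Lipschitz in $x$ and $1$-Lipschitz in $m$.

A *scheme* on $N$ nodes consists of a row-stochastic matrix $W$, a matrix $C$, a vector $\ell$ with $\ell^TC=\ell^T$, and numbers $\lambda_1,\dots,\lambda_N$. All entries are positive and rational. With $\Lambda=\operatorname{diag}(\lambda_i)$, its dynamics is

$$\begin{aligned}x_{k+1}&=x_k+e_k+v_k,& e_k&=\varphi(Wx_k-x_k),\\ v_{k+1}&=Co_k,& o_k&=(I-\Lambda)v_k-\Lambda e_k.\end{aligned}\tag{3}$$

Since $o_k=v_k-\Lambda(x_{k+1}-x_k)$, the subspace

$$\ell^T(v+\Lambda x)=0\tag{4}$$

is invariant, and we restrict (3) to it. We call $v^i$ the *input* and $o^i$ the *output* of node $i$. The *linear variant* of the scheme replaces $\varphi(y)$ by $\theta y$ in case (I) and by $y$ in case (II).

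**Lemma 2.** From a scheme one can compute an instance, with step lengths among the $\lambda_i$, that is convergent if and only if all orbits of the scheme tend to $0$. Deleting the momentum term corresponds in the same way to the linear variant.

*Proof.* Choose positive integers $n_i$ proportional to $\ell_i\lambda_i$. Replace node $i$ by a group of $n_i$ agents with step length $\lambda_i$. For $p$ in group $i$ and $q$ in group $j$, set

$$\hat W_{pq}=\frac{W_{ij}}{n_j},\qquad B_{pq}=\frac{\ell_iC_{ij}}{\ell_jn_i}.$$

Then $\hat W$ is row-stochastic and $B$ is column-stochastic.

In case (I), take $A=\kappa I+\theta\hat W$ and use the variables $(x^*\mathbf 1-x,\ D_\alpha s)$. In case (II), take $A=\hat W$ and use $(x-x^*\mathbf 1,\ -D_\alpha s)$. For states that are constant on groups, substitution turns (1) into (3) and the error subspace into (4).

For a general state, $s_k$ is constant on groups for $k\ge1$. By (2), the differences of $x$ within a group then contract by $\kappa$. The group means therefore satisfy (4), and satisfy (3) up to errors tending to $0$. Now apply the last claim of Lemma 1. The same argument works without the momentum term. ∎

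### 3.2 A Circuit That Tolerates Common Errors

Consider deterministic one-tape Turing machines with at least one instruction. A machine is *mortal* if it halts from every configuration, with any state and any two-way infinite tape. Hooper's theorem [6] states that mortality is undecidable. By compactness of the configuration space, the runs of a mortal machine have bounded length.

Let the alphabet be $\{0,\dots,t-1\}$ and put $Q=2t+1$. Encode a half-tape $\sigma_0\sigma_1\cdots$, read outward from the head, by $\xi=\sum_{i\ge0}(2\sigma_i+1)Q^{-i-1}$. This number lies in $I_{\sigma_0}$, where $I_\sigma=[(2\sigma+1)/Q,(2\sigma+2)/Q]$. Let $J_\sigma$ be $I_\sigma$ extended by $1/(4Q)$ at both ends. The $J_\sigma$ are disjoint subsets of $(0,1)$. Pushing and popping $\sigma$ are the maps

$$\xi\mapsto(2\sigma+1+\xi)/Q,\qquad \xi\mapsto Q\xi-2\sigma-1.$$

Number the pairs (state, scanned symbol) by integers $j$. A configuration with half-tapes $\xi,\xi'$ has *code* $h(1,j,\xi,\xi')$ at scale $h>0$. For each $\tau=(j,\sigma,\sigma')$ with $j$ non-halting, define the *cell* and its *core* by

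$$\begin{aligned}K_\tau&=\{h(1,y,\xi,\xi'):\ h_0/3\le h\le3h_0,\ |y-j|\le\tfrac14,\ \xi\in J_\sigma,\ \xi'\in J_{\sigma'}\},\\ K_\tau^\circ&=\{h(1,j,\xi,\xi'):\ h_0/2\le h\le2h_0,\ \xi\in I_\sigma,\ \xi'\in I_{\sigma'}\}.\end{aligned}$$

The cells are disjoint polytopes, and each core lies in the interior of its cell. On codes of type $\tau$, one machine step is a rational linear map $L_\tau$. It preserves $h$, sets the second coordinate to $hj'$ for the new pair $j'$, and performs the push and the pop. Choose a rational $h_0>0$ so small that all points of $K_\tau$ and $L_{\tau'}K_\tau$ have norm at most $1/8$, for all $\tau,\tau'$.

A *chain* is a sequence with $w_{i+1}=L_{\tau_i}w_i$ in which each $w_i$ is a positive multiple of a point of $K_{\tau_i}$.

*For a mortal machine, chains have bounded length.* To see this, decode any real $\xi$ recursively. If $\xi\in J_\sigma$, its word is $\sigma$ followed by the word of $Q\xi-2\sigma-1$. Otherwise its word is $000\cdots$. On a cell, decoding commutes with the pop by definition. It commutes with the push because pushing $\sigma$ maps $[0,1]$ into $J_\sigma$. Thus a chain decodes to a run.

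The next lemma adds a flag $a$ that can survive only along a chain. The coordinates of $\mathbb R^p$ are called *units*.

**Lemma 3.** From the machine one can compute $M\in\mathbb Q^{p\times p}$, $b\in\mathbb Q^p$, $E\in\mathbb Q^{5\times p}$, a rational $\zeta\in(0,1/8)$, and a division of the units into two layers, such that $M\mathbf 1=0$, $E\mathbf 1=0$ and the following holds. Let $r_0,r_1,r_2>0$ and $U_0\in[0,r_0]^p$. Suppose for $l=1,2$ that

$$U_l=\operatorname{sat}_{r_l}(MU_{l-1}+r_lb+\eta_l\mathbf 1)\ \text{ on layer }l,\qquad|\eta_l|\le\zeta r_l,\qquad|r_l-r_{l-1}|\le\zeta r_l.$$

Write $EU_0=(w,a)$ and $EU_2=(w',a')$, with $w,w'\in\mathbb R^4$. Then:

- (a) $|a'|\le|a|$, and $a'=0$ unless $w/r_1$ lies in a cell.
- (b) If $w/r_1\in K_\tau$, then $w'=L_\tau w$.
- (c) If $w/r_1$ lies in a core and $|a|\le r_1/4$, then $a'=a$.

Moreover, $E$ vanishes on the first layer, and every $y\in\mathbb R^5$ equals $E\hat y$ for some $\hat y$ with $\|\hat y\|=\|y\|$.

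*Proof.* The second layer has a pair of units for each $(\tau,i)$ with $1\le i\le4$, and one flag pair. For $i\le4$, row $i$ of $E$ adds the differences of the pairs $(\tau,i)$. Row 5 takes the difference of the flag pair. This gives the assertions about $E$. It also confines $w/r_1$ to a cube that depends only on the number of cells.

By Cybenko's theorem [12], linear combinations of the functions $\operatorname{sat}_1(\omega^Tw+\omega_0)$ are dense in the continuous functions on this cube. Hence there are such combinations $\chi_\tau,\chi_0$, with rational coefficients, satisfying:

- $|\chi_\tau-1/2|<1/8$ on $K_\tau$, and $\chi_\tau<-3$ on the other cells;
- $|\chi_0-1/2|<1/8$ on the cores, and $\chi_0<-3$ on the part of the cube outside the cells.

These conditions are decidable [13], so the combinations can be found by enumeration.

We now specify the argument of each unit as a linear function of $(U,r)$, which defines $M$ and $b$. For every term of these combinations, the first layer has a unit with argument $\omega^Tw+\omega_0r$, where $(w,a)=EU$. Let $G_\tau,G_0$ be the corresponding combinations of unit values. Evaluated at $U_1$, they equal $r_1\chi_\tau(w/r_1)$ and $r_1\chi_0(w/r_1)$ up to a computable multiple of $\zeta r_1$.

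The first layer also has a reference unit with argument $r/2$, and five units with arguments $r/2+(EU)_i$. Subtracting the reference value from these five values gives $(\hat w,\hat a)$. At $U_1$ we have $|\hat a|\le\min(|a|,r_1)$. Each coordinate of $(w,a)$ of modulus at most $r_1/4$ is copied exactly, because $\eta_1$ cancels.

The pair $(\tau,i)$ has arguments $G_\tau+(L_\tau\hat w)_i$ and $G_\tau$. The flag pair has arguments $G_0+\hat a$ and $G_0$, so $|a'|\le|\hat a|\le|a|$. Take $\zeta$ small. In the situations of (a)–(c), a pair whose $\chi$ is below $-3$ has two negative arguments and contributes $0$. A pair whose $\chi$ is within $1/8$ of $1/2$ has both arguments in $(0,r_2)$, so its difference is exactly $(L_\tau w)_i$ or $a$. This proves (a)–(c).

Finally, add a first-layer unit with argument $-r$. Its value in $U_1$ is $0$, so its column of $M$ can be chosen to make the second-layer rows sum to zero. The first-layer rows already sum to zero, since $E\mathbf 1=0$. ∎

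### 3.3 The Network

Define

$$K_0=\frac2{\theta\kappa^2},\qquad D=\frac{K_0\|M\|}{\theta^2}+\|b\|+3,\qquad\Gamma=\frac{10D}{\theta^2(1-\theta^2)}.$$

Let $\mu\in(1/2,1)$ be rational and close to $1$. Put $\nu=1-\mu^2$ and $\delta=\nu^3$. A rational $\varepsilon\in(0,\delta^2]$ is chosen below. The table lists the nodes and defines a row-stochastic matrix $W^\circ$.

| Node | Step length $\lambda$ | Entry of $W^\circ x$ |
|---|---|---|
| root $0$ | $1$ | $(1-\delta)x^0+\delta x^P$ |
| pacer $P$ | $1$ | $x^0$ |
| drivers $(i,1),(i,2)$ for each unit $i$ | $1$ | $x^0$ |
| sensor $S(i,l)$ for each driver | $1$ | $x^{(i,l)}$ |
| clock $T$ | $1+\mu$ | $(1-\delta)x^T+\delta x^0$ |
| relays $j',j''$ for each source $j$ | $1/2$ and $3/2$ | $(1-\delta)(\text{own }x)+\delta x^0$ |

The *sources* are the sensors and the clock. Set $W=(1-\varepsilon)W^\circ+\varepsilon\mathbf 1\mathbf 1^T/N$, and define the signals

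$$u_{i,k}=\frac{o_k^{S(i,2)}-o_k^{S(i,1)}}{(1-\varepsilon)\theta\kappa},\qquad c_k=o_k^T+\varepsilon\mathbf 1^To_k,\qquad(w_k,a_k)=Eu_k.$$

(The superscript $T$ on $x,v,e,o$ always denotes the clock.)

We next define a nonnegative matrix $C^\circ$. The matrix $C$ will equal $C^\circ+\varepsilon\mathbf 1\mathbf 1^T$ except in the entry $(0,0)$. The rows of $C^\circ$ for the root and the sensors are zero. Both relays of a source $j$ receive $o^j$. Hence $u_k$ and $c_k$ are linear combinations of the relay inputs $v^{j'}_{k+1}$.

The *tap* for a signed combination $\sum_j\omega_jv^{j'}$ is the row

$$\sum_j\Big[\big(\Omega+\tfrac32\omega_j\big)o^{j'}+\big(\Omega-\tfrac12\omega_j\big)o^{j''}\Big].\tag{5}$$

The sum runs over all sources unless stated otherwise. The remaining rows of $C^\circ$ are as follows.

- The pacer receives the tap for $c$.
- Driver $(i,1)$ receives $(\Gamma/\delta)o^0$ plus the tap for $(Mu)_i+(b_i+\Gamma)c$.
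- Driver $(i,2)$ receives the same, with $b_i-1$ in place of $b_i$.
- The clock receives $\mu o^T$ plus the tap for $-(8\nu/\mu)a$, summed over the sensors only.

The coefficients $\omega_j$ are bounded independently of $\mu$ and $\varepsilon$. We fix one rational $\Omega$, also independent of them, that makes all taps nonnegative.

Order the non-root nodes as follows: sensors, their relays, clock, its relays, pacer, drivers. The corresponding block of $C^\circ$ is triangular, with diagonal entries $0$ and $\mu$. For small $\varepsilon$, the same block $C'$ of $C$ therefore has spectral radius below $1$. Put

$$\ell_0=1,\qquad(\ell_i)_{i\ne0}^T=\varepsilon\mathbf 1^T(I-C')^{-1},\qquad C_{00}=1-\sum_{i\ne0}\ell_iC_{i0}.$$

Then $\ell^TC=\ell^T$. For $i\neq0$, $\ell_i$ is positive and tends to $0$ with $\varepsilon$. By trial we find $\varepsilon$ such that $0<\ell_i\le\delta$ for $i\ne0$ and $C_{00}>0$. This completes the scheme.

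The roles of the nodes are as follows. The relays use their unequal step lengths to form signed sums. The two drivers of a unit use the one-sided term to form a saturation, which the sensors return to the tracker. The clock alternates in sign and sets the scale. From it, the pacer and the root make a pulse that resets the drivers at every second step. The clock fades unless the flag feeds it.

## 4 Network Convergence Analysis

Constants in $O(\cdot)$ depend only on $\kappa$ and the data of Lemma 3. Each comes from finitely many explicit inequalities and is computable. We take $\nu$ sufficiently small throughout.

Consider a bounded solution of (3)–(4) indexed by $k\le k_1$. The two relays of a source have equal inputs, and the difference of their $x$-values contracts by a factor at most $1-\theta\delta$. By boundedness, they have the same $x$, $v$ and $e$ at all times. Their outputs are $(v-e)/2$ and $-(v+3e)/2$, so the tap (5) equals

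$$\sum_j\omega_jv^{j'}-2\Omega\sum_je^{j'}.\tag{6}$$

The second sum does not depend on $\omega$. Consequently, we have the exact identities

$$v^{(i,1)}_{k+2}=(Mu_k+c_kb)_i+g_k,\qquad v^{(i,2)}_{k+2}=v^{(i,1)}_{k+2}-c_k,\tag{7}$$

where $g_k$ is the same for all $i$.

We call such a solution a *free trajectory*. We also need *started trajectories*, which are zero for $k<0$. At time $0$ they have $x=0$, $v^T=-1/\mu$, and all other non-root inputs zero. They then follow (3) up to time $k_1\ge0$, with two exceptions:

- the root input is always defined by (4);
- at up to four indices $k$, the second-layer entries of $Mu_k+c_kb$ in (7) are replaced by numbers in $[0,c_k]$.

A started trajectory has $c_0=1+\varepsilon$. For either kind, let

$$R=\sup_{k\le k_1}|c_k|,\qquad Z=\sup_{k\le k_1}\|(x_k,v_k)\|.$$

We first show that the clock controls the whole network.

**Lemma 4.** Every trajectory satisfies $Z=O(R/\nu)$ and $x^0_k=O(\nu^2R)$. The $x$-values of the pacer, drivers and sensors are $O(R)$. Moreover,

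$$\|u_k\|\le K_0\sum_{j\ge0}(j+1)\kappa^j|c_{k-3-j}|,\tag{8}$$

$$v^P_{k+2}=c_k+O(\nu^2R),\qquad g_k=\Gamma\big(c_k-\varphi(x^P_{k+1})\big)+O(\nu^2R),\tag{9}$$

$$c_{k+1}=-(1-\nu)c_k+8\nu a_{k-1}+O(\nu^2R)=-c_k+O(\nu R).\tag{10}$$

For started trajectories, (10) is asserted for $k\ge0$. The lemma also holds for the linear variant.

*Proof.* We use only that $\varphi$ is positively homogeneous with slopes in $[\theta,1]$.

*Step 1: the units.* Let $P_k$ and $Q_k$ be the absolute differences in $x$ between the two drivers and between the two sensors of a unit. All sensors have the same input $\varepsilon\mathbf 1^To_{k-1}$. By (7) and the Lipschitz bounds after (2),

$$P_{k+1}\le\kappa P_k+|c_{k-2}|,\qquad Q_{k+1}\le\kappa Q_k+P_k.$$

A sensor has output $-e$, so $|u_{i,k}|\le2(P_k+Q_k)/(\theta\kappa)$. Summing the recursions gives (8).

*Step 2: the fast variables.* Put $X=R+\delta Z$. The root, clock and relays have $e=O(\delta Z)$. By (4), $v^0=-x^0+O(\delta Z)$, and hence $x^0=O(\delta Z)$ by (3). Since $\varepsilon\le\delta^2$,

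$$o^0_k/\delta=-\varphi(x^P_k)+O(\delta Z),\qquad c_k=-\mu v^T_k+O(\delta Z).$$

Together with (6), these give (9) and the first equality in (10), with errors $O(\delta Z)$. By (8) and contraction, the $x$-values of the pacer, then the drivers, then the sensors are $O(X)$. It follows that all inputs are $O(X)$.

*Step 3: the slow variables.* If $0<\gamma\le1$ and $\xi$ is a bounded sequence, then

$$\xi_{k+1}=\xi_k+\gamma\varphi(-\xi_k)+n_k\quad\text{implies}\quad\sup|\xi|\le\frac{\sup|n|}{\theta\gamma}.\tag{11}$$

The clock and the relays satisfy $e_k=\delta\varphi(-x_k)+O(\delta X)$.

A relay of a sensor $S$ has input $v_k=-(x^S_k-x^S_{k-1})+O(\delta X)$. Applying (11) to $\xi_k=x_k+x^S_{k-1}$ gives $x=O(X)$, and so $e=O(\delta X)$, for these relays.

The signal $a_k$ is the increment of a fixed linear combination of sensor values. The clock therefore satisfies

$$v_{k+1}=-\mu^2v_k-\mu(1+\mu)e_k+Y_{k+1}-Y_k+O(\delta X),\qquad Y=O(X).$$

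For a started trajectory, $Y$ includes a jump of $-1/\mu$ at time $0$, which is allowed because $R\ge1$. For $\xi=x+(v-Y)/(1+\mu^2)$ we obtain

$$\xi_{k+1}=\xi_k+\frac{1-\mu}{1+\mu^2}\,\delta\varphi(-\xi_k)+O(\delta X).$$

Since $(1-\mu)/(1+\mu^2)\ge\nu/4$, (11) gives $x^T=O(X/\nu)$ and $e^T=O(\delta X/\nu)$.

The clock's relays have input $v_{k+1}=c_k=-\mu(x^T_{k+1}-x^T_k)-e^T_k+O(\delta X)$. Applying (11) to $x_k+\mu x^T_{k-1}$ shows that their $x$-values are $O(X/\nu)$.

Altogether, $Z=O((R+\delta Z)/\nu)$. Since $\delta=\nu^3$, we get $Z=O(R/\nu)$, $\delta Z=O(\nu^2R)$ and $X=O(R)$. The second equality in (10) follows from (8). ∎

While the clock is not small, the network evaluates the circuit exactly, up to the common errors allowed in Lemma 3.

**Lemma 5.** Given a rational $\varrho>0$, one can compute an even integer $H$ and a bound on $\nu$ for which the following holds. Suppose that $R\le2$, $k\le k_1$ and $c_k\ge\varrho$. If the trajectory is started, suppose also that $k\ge H$. Then

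$$u_k-\operatorname{sat}_{c_{k-4}}\big(Mu_{k-4}+c_{k-4}b+\eta\mathbf 1\big)\in\mathbb R\mathbf 1\quad\text{for some }|\eta|\le\zeta c_{k-4},\tag{12}$$

with any replacement made in (7) also made here. If $k<k_1$, then $a_{k+1}=-a_k$.

*Proof.* Put $r=c_k$. Write $\approx$ and $\lesssim$ for relations that hold up to $O(H\nu+H\kappa^{H/5})$. This error is below any prescribed multiple of $\varrho$ if we first take $H$ large and then $\nu$ small. Call a time $j$ *low* if $k-j$ is even, and *high* otherwise. We start at time $k-H$, and in each of the first three steps we discard $H/5$ further initial times.

*Step 1: the pulse.* By (10), $c_j\approx(-1)^{k-j}r$. By (8), $\|u_j\|\lesssim K_0r/\theta^2$. The pacer obeys the contraction

$$x^P_{j+3}=\kappa(x^P_{j+2})_++c_j+O(\nu^2).$$

Hence $x^P_j\approx r$ at high times and $x^P_j\approx-\theta r$ at low times. By (9), $g_j\approx0$ at low times and $g_j\approx-10Dr/\theta^2$ at high times.

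*Step 2: the drivers.* By (2), a driver obeys

$$x_{j+1}=m_j+\kappa(x_j-m_j)_++v_j,$$

where $m_j=O(\nu^2)$ is common to all drivers. By (7), $|v_j|\le(D-1)r$ at low times, and $v_j\le(D-1)r-10Dr/\theta^2$ at high times. Thus $x_{j+1}\le\kappa(x_j)_++Dr$, and after the discarded times $x_j\le2Dr/\theta$. It follows that

$$x_j\le-7Dr/\theta^2\quad(j\text{ low}),\qquad x_j=m_{j-1}+v_{j-1}\in[-Dr,Dr]\quad(j\text{ high}).\tag{13}$$

*Step 3: the sensors.* Let $q_j$ be the $x$-value of this driver's sensor. Then

$$q_{j+1}=\max(m'_j,\ \theta m'_j+\kappa q_j)+v^S_j.$$

Both $m'_j-(1-\varepsilon)x_j$ and $v^S_j$ are $O(\nu^2)$ and common to all sensors. Since $m'_j\lesssim Dr$, contraction gives $q_j\le2Dr$. At a low time $j$, (13) then gives $q_{j+1}\lesssim-5Dr$, whereas $-Dr\lesssim m'_{j+1}$. So $q_{j+1}<m'_{j+1}$, and

$$q_{j+2}=m'_{j+1}+v^S_{j+1}\qquad(j\text{ low}).\tag{14}$$

*Step 4: the output.* By (13) and (14), $m'_k<q_k$. The sensor output is therefore

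$$o_k=-\theta(m'_k-q_k)=-\theta(1-\varepsilon)(x_k-x_{k-1})+\text{a term common to all sensors}.$$

By (13),

$$x_{k-1}=m_{k-2}+v_{k-2},\qquad x_k=m_{k-1}+\kappa(v_{k-2}+m_{k-2}-m_{k-1})_++v_{k-1}.$$

Put $\eta=g_{k-4}+m_{k-2}-m_{k-1}\approx0$ and $V=Mu_{k-4}+c_{k-4}b+\eta\mathbf 1$. Subtracting the two outputs of unit $i$ and using (7), we get

$$u_{i,k}=(V_i)_+-(V_i-c_{k-4})_++(c_{k-3}-c_{k-4})/\kappa.$$

This is (12).

Finally, each sensor has $o_k+o_{k+1}=v^S_k+v^S_{k+1}-(q_{k+2}-q_k)$, where $q_{k+2}$ is defined by (3). By (7), (13) and (14), the two sensors of a unit differ by $(1-\varepsilon)c_{k-4}$ at time $k$ and by $(1-\varepsilon)c_{k-2}$ at time $k+2$. These differences do not depend on the unit. Hence $u_k+u_{k+1}\in\mathbb R\mathbf 1$, and $E\mathbf 1=0$ gives $a_{k+1}=-a_k$. ∎

From now on, put $K_1=K_0\|E\|/\theta^2$ and $\varrho=1/(30K_1)$, and take $H$ from Lemma 5.

**Lemma 6.** If the machine is mortal, all orbits of the scheme tend to $0$. For every machine, all orbits of the linear variant tend to $0$.

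*Proof.* Otherwise Lemma 1 gives a nonzero free trajectory. By Lemma 4 it has $R>0$, and we rescale it so that $R=1$. Taking suprema in (10) gives

$$\sup_k|a_k|\ge\tfrac18-O(\nu)>\tfrac1{10}.\tag{15}$$

In the linear variant, the differences between the two drivers and between the two sensors obey the same contracting linear recursions for every unit. So $u_k\in\mathbb R\mathbf 1$ and $a_k=0$, contrary to (15).

Now consider the scheme itself. By (8) and (10), $|a_k|\le K_1|c_k|+O(\nu)$. Thus $|a_k|\ge1/10$ implies $|c_k|\ge2\varrho$. Call $k$ *live* if $|a_k|\ge1/10$ and $c_k>0$.

A live time exists. Indeed, (15) gives a time $k$ with $|a_k|\ge1/10$. If $c_k<0$, then $c_{k-1}\ge\varrho$ by (10), and $k-1$ is live by Lemma 5.

Let $k$ be live. The numbers $r_l=c_{k-12+4l}$, $l=0,1,2$, equal $c_k+O(\nu)$ and are at least $\varrho$. Apply Lemma 5 at the times $k-8$, $k-4$ and $k$. Since $M\mathbf 1=0$, the three saturated vectors in (12) satisfy the hypotheses of Lemma 3. Since $E\mathbf 1=0$ and $a_k\ne0$, that lemma gives

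$$|a_{k-8}|\ge|a_k|,\qquad w_{k-8}/r_1\in K_\tau,\qquad w_k=L_\tau w_{k-8}$$

for some $\tau$. Hence $k-8$ is live. Repeating the argument produces arbitrarily long chains, which contradicts mortality. ∎

**Lemma 7.** If the machine is not mortal, some orbit of the scheme does not tend to $0$.

*Proof.* Let $w^\circ$ be the code at scale $h_0$ of a configuration from which the machine never halts. Choose $\hat y$ with $E\hat y=(w^\circ,1/8)$ and $\|\hat y\|=1/8$. Consider the started trajectory in which, for $k=H,H+2,H+4,H+6$, the second-layer entries of $Mu_k+c_kb$ are replaced by $c_k/2+\hat y_i$. We prove by induction that

$$|(-1)^kc_k-1|\le1/10\qquad(k\ge0).\tag{16}$$

This also shows that the replacements lie in $[0,c_k]$.

The bound holds at $k=0$. Assume it up to time $k$, and consider the trajectory up to time $k+1$. By (10), $R\le1.1+O(\nu R)$, so $R\le2$. If $k\le H+4$, the error in (16) at time $k+1$ is at most $\varepsilon+O(H\nu)\le1/10$.

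Let $k\ge H+5$, and consider even times $j$ with $H+4\le j\le k$. For $j\le H+10$, the second-layer arguments in (12) are unsaturated, so $(w_j,a_j)=(w^\circ,1/8)$. For $j\ge H+12$, Lemma 5 lets us apply Lemma 3 to the times $j-8,j-4,j$. By (16), a non-halting code at scale $h_0$ lies in a core after division by $r_1$. Parts (b) and (c) show inductively that $a_j=1/8$ and that $w_j$ encodes the successor of the configuration encoded by $w_{j-8}$.

The last assertion of Lemma 5 handles odd times, so $a_{k-1}=(-1)^{k-1}/8$. Now (10) gives

$$(-1)^{k+1}c_{k+1}-1=(1-\nu)\big((-1)^kc_k-1\big)+O(\nu^2).$$

This proves (16) at time $k+1$.

From time $H+8$ on, the non-root equations in (3) hold unmodified. The root equation holds too, because (3) preserves (4). This part of the trajectory is therefore an orbit, and by (16) it does not tend to $0$. ∎

## 5 Analysis of the Main Results

**Theorem 1.** Under Assumptions 1–3, one can compute from any Turing machine an instance with step lengths in $[1/2,2)$ such that:

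- (a) the instance is convergent if and only if the machine is mortal;
- (b) with the momentum term deleted, the instance converges linearly for all $d$ and $x_0$.

In particular, convergence of (1) is undecidable, even within this family of instances.

*Proof.* Compute, in this order, the circuit of Lemma 3, the constants $D,\Gamma,\Omega,\varrho,H$, a rational $\mu$ for which $\nu$ meets the finitely many smallness conditions of Section 4, and $\varepsilon$. None of these choices depends on how long the machine runs. Lemma 2 converts the scheme into an instance with step lengths in $\{1/2,1,3/2,1+\mu\}$. Lemmas 6 and 7 give (a). Lemmas 6 and 1 give (b). Undecidability follows from Hooper's theorem. ∎

For a convergent instance, let $k_*$ be the least integer such that

$$\|x_k-x^*\mathbf 1\|\le1/100\qquad\text{for all }k\ge k_*\text{ and all }x_0,d\in[0,1]^n.$$

Let $\mathcal P_k$ be the statement that $\|F^kz\|\le\|z\|/2$ for every error state $z$.

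**Theorem 2.** Under Assumptions 1–3, the following hold.

- (a) Each $\mathcal P_k$ is decidable. An instance is convergent if and only if some $\mathcal P_k$ holds, and it then converges linearly.
- (b) Every decidable sufficient condition for convergence misses infinitely many convergent instances.
- (c) No computable function of the bit length of an instance bounds $k_*$, even on the convergent instances of Theorem 1.
- (d) Some non-convergent instance has no cycle, even up to growth: $F^kz\ne\gamma z$ for all $z\ne0$, $k\ge1$ and $\gamma\ge1$.

*Proof.* (a) The statement $\mathcal P_k$ is a first-order sentence over the reals, so it is decidable [13]. The rest is Lemma 1.

(b) Otherwise the condition and a finite table would decide convergence.

(c) Take a convergent instance of Theorem 1 and an error state with $\|z\|\le1/4$. With $x^*=1/2$, this state arises from some $x_0,d\in[0,1]^n$. For $k\ge k_*$, the errors in $x_k$ and $x_{k+1}$ are at most $1/100$. By (2), the mixing and momentum terms together do not increase the maximum error. Since $\alpha_i\ge1/2$, (1) gives $\|s_k\|\le4/100$. Hence $\|F^kz\|<1/8$, and $\mathcal P_k$ holds by homogeneity. Given a computable bound $k$ on $k_*$, testing $\mathcal P_k$ would therefore decide convergence, contrary to Theorem 1.

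(d) For each $k$, the existence of $z\ne0$ and $\gamma\ge1$ with $F^kz=\gamma z$ is decidable, and it implies non-convergence. If every non-convergent instance had such a solution, searching for one in parallel with the tests $\mathcal P_k$ would decide convergence. ∎

**Remark 2.** None of the parts of these instances is unstable by itself. Each agent's own gradient descent converges, since $\alpha_i<2$. The AB method with the same weights and step lengths converges, by Theorem 1(b). The one-sided consensus step alone reaches consensus, since by (2) it multiplies by stochastic matrices with uniformly positive entries. Also, by homogeneity, convergence of (1) from all small error states is equivalent to global convergence, so local convergence is undecidable too.

**Remark 3.** The theorems do not conflict with convergence on a given network for sufficiently small parameters, which is the regime of [1]. Here $\beta$ is fixed first and the network is built afterwards. The construction uses an unbounded number of agents, finely tuned weights and unequal step lengths of order one. It does not settle the cases of a common step length or of weights given by node degrees.

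## 6 Conclusion

We have shown that gradient tracking with one-sided momentum and local step lengths has an undecidable convergence problem. This holds for averaging on complete graphs with constant weights, for every fixed rational $\beta\in(0,1)$. Sufficient conditions such as that of [1] can be extended to cover any given convergent instance of this problem. However, no decidable condition covers them all, and no computable bound controls their iteration counts.
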